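# A Short Proof of Convergence for the Projected Extragradient Method under Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (1993) proved two facts about the extragradient method with backtracking, applied to a continuous monotone variational inequality on a closed convex subset of $\mathbb{R}^N$. The iterates converge to a solution whenever one exists, and a solution exists exactly when the iterates are bounded. We give a short proof of both facts from the projection inequality and the Bolzano–Weierstrass theorem. Convergence follows because the line search has only finitely many possible outcomes near a point that is not a solution. Existence follows by evaluating the usual descent estimate at the weighted mean of the trial points. Under the same assumptions, we also show that the norms of the iterates tend to infinity when there is no solution.

**Keywords:** convex programming; saddle points; monotone variational inequality; extragradient method; backtracking; existence of solutions.

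## 1 Introduction

Let $X\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f,g_1,\dots,g_m$ be convex and continuously differentiable on $\mathbb{R}^n$. The program

$$\min\{f(x)\mid x\in X,\ g_i(x)\le 0,\ 1\le i\le m\} \tag{CP}$$

has the Lagrangian $L(x,y)=f(x)+\sum_i y_ig_i(x)$ on $D=X\times\mathbb{R}^m_+$. Put $T=(\nabla_xL,-\nabla_yL)$. Since $L$ is convex in $x$ and affine in $y$, its saddle points are the solutions of the variational inequality

$$u^*\in D,\qquad \langle T(u^*),z-u^*\rangle\ge 0\quad\forall z\in D. \tag{1.1}$$

For the same reason, the continuous map $T$ is monotone:

$$\langle T(u)-T(z),u-z\rangle\ge0\quad\forall u,z\in D. \tag{1.2}$$

From now on, $D$ is any nonempty closed convex subset of $\mathbb{R}^N$, the map $T:D\to\mathbb{R}^N$ is continuous, and $D^*$ is the solution set of (1.1). Monotonicity is assumed only where stated. It implies

$$\langle T(u),u-u^*\rangle\ge0\quad\forall u\in D,\ u^*\in D^*. \tag{1.3}$$

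Korpelevich [6] introduced the extragradient method for Lipschitz continuous $T$, and Khobotov [5] gave it adaptive steps. Sun [13] showed that continuity suffices when the step is found by backtracking. His Theorem 4.1 gives convergence when $D^*\neq\emptyset$, and uses monotonicity only through (1.3). His Theorem 4.2 says that, for monotone $T$, boundedness of the iterates is equivalent to $D^*\ne\emptyset$. He later obtained an existence criterion for pseudomonotone maps [14], which we do not treat here.

Sun's convergence proof bounds the steps from below by combining a lemma of Gafni and Bertsekas [2] with a continuity estimate that is uniform in the step. The usual later argument, as given for related methods in [12, 15], distinguishes whether the steps tend to zero and, if they do, passes to the limit along the last rejected steps. See also [1] for non-Euclidean versions, and [11] for recent rates under local Lipschitz continuity. For existence, Sun truncates $D$, applies the existence theorem for compact sets [4], identifies the iterates with those of the truncated problem, and then removes the truncation. Rockafellar [10] had used such a truncation for the proximal point method.

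Our aim is to prove both of Sun's theorems, for the same algorithm and under the same hypotheses, without any of these devices. Two observations replace them.

1. At a point outside $D^*$, some trial step passes the line search test strictly, so it also passes at all nearby points. Only finitely many steps can be selected there. Thus the argument that the line search terminates also shows that cluster points are solutions.
2. The summed descent estimate holds for every comparison point in $D$. At the weighted mean of the trial points, monotonicity gives the term containing $T$ the same sign that it has at a solution. So the mean can be used in place of a solution that is not yet known to exist.

Several ingredients are due to others. Lemma 2.1 is Korpelevich's estimate, with an arbitrary comparison point as in Nemirovski [8]. The limit argument that opens the proof of Lemma 2.2 is standard (cf. [15]), and the principle of uniform progress near a non-solution is that of Polak's algorithm models [9]. Evaluation at the weighted mean comes from the complexity analysis of Monteiro and Svaiter [7]; it is explicit in [3, proof of Theorem 3.4]. There a solution is assumed to exist, and the sum of squared residuals is discarded at that step. We keep this sum and obtain existence from it.

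## 2 Preliminaries and Two Lemmas

Let $P_D$ be the Euclidean projection onto $D$. If $p=P_D(v)$ and $z\in D$, the function $t\mapsto\|p+t(z-p)-v\|^2$ attains its minimum over $[0,1]$ at $0$. Hence $\langle v-p,z-p\rangle\le0$. Adding two such inequalities gives $\|P_D(v)-P_D(v')\|^2\le\langle v-v',P_D(v)-P_D(v')\rangle$, so $P_D$ is nonexpansive. We use the projection inequality in the form

$$p=P_D(u-\alpha d)\quad\Longrightarrow\quad\langle u-p,z-p\rangle\le\alpha\langle d,z-p\rangle\quad\forall z\in D. \tag{2.1}$$

For $u\in D$ and $\alpha>0$, write $u(\alpha)=P_D(u-\alpha T(u))$. This point depends continuously on $(u,\alpha)$, and $\|u(\alpha)-u\|\le\alpha\|T(u)\|$. By (2.1), $u(\alpha)=u$ implies $u\in D^*$.

Fix $s>0$ and $\beta,\eta\in(0,1)$. The *trial steps* are $s,s\beta,s\beta^2,\dots$. A step $\alpha$ is *admissible at $u$* if

$$\alpha^2\|T(u)-T(u(\alpha))\|^2\le\eta\|u-u(\alpha)\|^2. \tag{2.2}$$

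**Lemma 2.1.** *Let $\alpha$ be admissible at $u\in D$, and put $\bar u=u(\alpha)$ and $u^+=P_D(u-\alpha T(\bar u))$. Then, for all $z\in D$,*

$$\|u^+-z\|^2+(1-\eta)\|u-\bar u\|^2+2\alpha\langle T(\bar u),\bar u-z\rangle\le\|u-z\|^2. \tag{2.3}$$

*Proof.* By (2.1),

$$\langle u-u^+,z-u^+\rangle\le\alpha\langle T(\bar u),z-u^+\rangle,\qquad \langle u-\bar u,u^+-\bar u\rangle\le\alpha\langle T(u),u^+-\bar u\rangle .$$

Add these, multiply by $2$, and apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ on the left:

$$\begin{aligned}&\|u^+-z\|^2-\|u-z\|^2+\|u-\bar u\|^2+\|u^+-\bar u\|^2\\&\qquad\le2\alpha\langle T(\bar u),z-\bar u\rangle+2\alpha\langle T(u)-T(\bar u),u^+-\bar u\rangle .\end{aligned}$$

By $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ and (2.2), the last term is at most $\eta\|u-\bar u\|^2+\|u^+-\bar u\|^2$. □

**Lemma 2.2.** *Let $w\in D\setminus D^*$. There is $c>0$ such that, at every $u\in D$ sufficiently close to $w$, some trial step is admissible, and the largest admissible trial step $\alpha$ satisfies $\|u-u(\alpha)\|\ge c$.*

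*Proof.* Suppose that no trial step satisfies (2.2) strictly at $w$. As $\alpha\to0$ through the trial steps, we then have $w(\alpha)\to w$ and

$$\sqrt\eta\,\frac{\|w-w(\alpha)\|}{\alpha}\le\|T(w)-T(w(\alpha))\|\to0.$$

Hence, by (2.1), for every $z\in D$,

$$\langle T(w),z-w\rangle=\lim\,\langle T(w),z-w(\alpha)\rangle\ge\lim\Big\langle\frac{w-w(\alpha)}{\alpha},z-w(\alpha)\Big\rangle=0.$$

This contradicts $w\notin D^*$.

So some trial step $s\beta^\ell$ satisfies (2.2) strictly at $w$. By continuity it is admissible at every $u$ near $w$. The largest admissible trial step at such a point is therefore one of $s,s\beta,\dots,s\beta^\ell$. The function $u\mapsto\min_{0\le j\le\ell}\|u-u(s\beta^j)\|$ is continuous, and it is positive at $w$ because $w\notin D^*$. Take $c$ to be half its value at $w$. □

## 3 Algorithm

The method is that of [13].

**Algorithm 1 (projected extragradient method, PEGM).** Start from any $u^0\in D$. For $k=0,1,2,\dots$, stop if $u^k\in D^*$. Otherwise:

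1. Let $\alpha_k$ be the largest trial step that is admissible at $u^k$.
2. Set
$$\bar u^k=P_D\big(u^k-\alpha_kT(u^k)\big),\qquad u^{k+1}=P_D\big(u^k-\alpha_kT(\bar u^k)\big).$$

**Remarks on the algorithm**

(i) The step $\alpha_k$ exists by Lemma 2.2 with $u=w=u^k$.

(ii) A run that stops is regarded as converging to its last point, which is a solution. The results below are trivial for such runs, so the proofs consider infinite ones.

## 4 Convergence Properties of the Algorithm

Each lemma has an immediate consequence for the iterates. Put $S_K=\sum_{k<K}\|u^k-\bar u^k\|^2$. Summing (2.3) gives, for all $K\ge1$ and $z\in D$,

$$\|u^K-z\|^2+(1-\eta)S_K+2\sum_{k<K}\alpha_k\langle T(\bar u^k),\bar u^k-z\rangle\le\|u^0-z\|^2. \tag{4.1}$$

By Lemma 2.2, a cluster point outside $D^*$ would force $\|u^k-\bar u^k\|\ge c>0$ for infinitely many $k$. Therefore

$$\sup_K S_K<\infty\quad\Longrightarrow\quad\text{every cluster point of }\{u^k\}\text{ lies in }D^*. \tag{4.2}$$

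**Theorem 4.1.** *Let $T$ be continuous and satisfy (1.3), as it does when it is monotone. If $D^*\ne\emptyset$, then every sequence generated by PEGM converges to a point of $D^*$.*

*Proof.* For any $z\in D^*$, the inner products in (2.3) and (4.1) are nonnegative by (1.3). So $\|u^k-z\|$ is nonincreasing and $\{S_K\}$ is bounded. The bounded sequence $\{u^k\}$ has a cluster point $w$, and $w\in D^*$ by (4.2). Then $\|u^k-w\|$ is nonincreasing and has a subsequence tending to $0$. Hence $u^k\to w$. □

**Theorem 4.2.** *Let $T$ be continuous and monotone. Then $D^*\neq\emptyset$ if and only if some sequence generated by PEGM is bounded, and in that case every such sequence is bounded.*

*Proof.* If $D^*\ne\emptyset$, every sequence converges by Theorem 4.1. For the converse, put

$$A_K=\sum_{k<K}\alpha_k,\qquad z^K=\frac1{A_K}\sum_{k<K}\alpha_k\bar u^k\in D .$$

By monotonicity, for all $z\in D$,

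$$\sum_{k<K}\alpha_k\langle T(\bar u^k),\bar u^k-z\rangle\ge\sum_{k<K}\alpha_k\langle T(z),\bar u^k-z\rangle=A_K\langle T(z),z^K-z\rangle. \tag{4.3}$$

The right side vanishes at $z=z^K$. With this choice, (4.1) gives

$$(1-\eta)S_K\le\|u^0-z^K\|^2-\|u^K-z^K\|^2. \tag{4.4}$$

Now let $\{u^k\}$ be bounded. Since $T$ is continuous on the closed set $D$ and $\|\bar u^k-u^k\|\le s\|T(u^k)\|$, the points $\bar u^k$ are bounded, and so are their means $z^K$. By (4.4), $\{S_K\}$ is bounded. The sequence $\{u^k\}$ has a cluster point, and it lies in $D^*$ by (4.2). □

Together, the two theorems give both corollaries of [13].

**Corollary 4.1.** *Let $T$ be continuous and monotone. Every bounded sequence generated by PEGM converges to a point of $D^*$. In particular, either the Lagrangian of (CP) has a saddle point and every run converges to one, or it has none and every run is unbounded.*

**Remark 4.1.** As noted in [13], $s$ may be replaced by numbers $s_k$ in a compact subinterval of $(0,\infty)$. Our proof covers this case. The functions in the last paragraph of the proof of Lemma 2.2 are jointly continuous in $(u,s)$, so one constant $c$ serves for all pairs near $(w,s)$. To obtain (4.2), pass to a subsequence along which $s_k$ also converges. The rest is unchanged, with $\sup_k s_k$ in place of $s$.

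This completes the proof of Sun's results. Inequality (4.4) also allows "unbounded" to be strengthened, by the following supplementary argument.

**Theorem 4.3.** *Let $T$ be continuous and monotone. If $D^*=\emptyset$, then $\|u^k\|\to\infty$ for every sequence generated by PEGM.*

*Proof.* Suppose that $u^K$ is bounded for $K$ in an infinite set $\mathcal K$. Expanding the squares in (4.4) gives a constant $C$ with

$$S_K\le C(1+\|z^K\|),\qquad K\in\mathcal K. \tag{4.5}$$

Since $\{u^k\}$ has a cluster point and $D^*=\emptyset$, (4.2) shows that $S_K\to\infty$. So $\|z^K\|\to\infty$ along $\mathcal K$. After shrinking $\mathcal K$, we may assume that $z^K/\|z^K\|\to e$, a unit vector.

By (4.1), (4.3) and $A_K\ge\alpha_0$, we have $\langle T(z),z^K-z\rangle\le\|u^0-z\|^2/(2\alpha_0)$. Dividing by $\|z^K\|$ and passing to the limit gives $\langle T(z),e\rangle\le0$ for all $z\in D$. Next, fix $k$ and apply (2.1) with $p=u^{k+1}$ and $z=z^K$. The same division and limit give

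$$\langle u^k-u^{k+1},e\rangle\le\alpha_k\langle T(\bar u^k),e\rangle\le0 .$$

Thus $\langle u^k,e\rangle$ is nondecreasing. It is bounded along $\mathcal K$, so it has an upper bound $M$. For $k<K$ it follows that $\langle\bar u^k,e\rangle\le M+\sqrt{S_K}$. Averaging and using (4.5), we obtain

$$\langle z^K,e\rangle\le M+\sqrt{C(1+\|z^K\|)},\qquad K\in\mathcal K.$$

This contradicts $\langle z^K,e\rangle/\|z^K\|\to1$. □

For a continuous monotone map, a run of PEGM therefore either converges to a solution or eventually leaves every bounded set for good. When $D$ is compact, only the first can happen. The monotone case of the existence theorem [4], on which the original proof relied, is thus a consequence of the present one.

## References

[1] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 60:277–310, 2015.

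[2] E. M. Gafni and D. P. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM Journal on Control and Optimization*, 22:936–964, 1984.

[3] M. L. N. Gonçalves, J. G. Melo and R. D. C. Monteiro. Extending the ergodic convergence rate of the proximal ADMM. arXiv:1611.02903, 2016.

[4] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

[5] E. N. Khobotov. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Computational Mathematics and Mathematical Physics*, 27(5):120–127, 1987.

[6] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[7] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20:2755–2787, 2010.

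[8] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

[9] E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, New York, 1971.

[10] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.

[11] L. Shen and F. Kılınç-Karzan. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662, 2026.

[12] M. V. Solodov and B. F. Svaiter. A new projection method for variational inequality problems. *SIAM Journal on Control and Optimization*, 37:765–776, 1999.

[13] D. Sun. Projected extragradient method for finding saddle points of general convex programming. *Journal of Qufu Normal University*, 19(4):10–17, 1993.

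[14] D. Sun. A class of iterative methods for solving nonlinear projection equations. *Journal of Optimization Theory and Applications*, 91:123–140, 1996.

[15] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.
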